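# Convergence beyond Strong Duality in Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for convex bilevel optimization usually bound the outer objective only from above, so their iterates may remain super-optimal. Giang-Tran, Ho-Nguyen, Kılınç-Karzan and Shen proved that such bounds force the function values of all sequences to converge exactly when strong duality holds. We show that this is the limiting case of a finer equivalence, in which the dual function is regularized at the scale on which an algorithm works. The regularized gap vanishes if and only if the one-sided bounds force convergence for all sequences at that scale. This is also equivalent to convergence of at least one method, of any kind, that has a one-sided guarantee under inexact data. For standard schedules, it is further equivalent to convergence of any single trajectory of proximal, gradient or accelerated iterative regularization, and the gap gives matching upper and lower rates for the last iterate. The criterion can hold when strong duality fails. We derive sharp thresholds under a local growth condition, and give one schedule that converges on every solvable closed semialgebraic problem.

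## 1 Introduction

Let $f$ and $g$ be convex functions on a convex set $X$. The *convex bilevel problem* asks for the best minimizer of $g$, as measured by $f$:
$$f^*:=\min_{x\in X_g}f(x),\qquad X_g:=\operatorname*{arg\,min}_{z\in X}g(z),\qquad g^*:=\min_{z\in X}g(z).\tag{1}$$
Writing the constraint as $g(x)\le g^*$ leads to the Lagrange dual
$$d^*:=\sup_{\lambda\ge0}q(\lambda),\qquad q(\lambda):=\inf_{x\in X}\{f(x)+\lambda(g(x)-g^*)\}.\tag{2}$$
No point is strictly feasible, and *strong duality*, meaning $d^*=f^*$, can fail.

The analysis of an algorithm for (1) typically yields
$$\limsup_{t\to\infty}f(x_t)\le f^*,\qquad \lim_{t\to\infty}g(x_t)=g^*,\tag{3}$$
whereas one would like
$$\lim_{t\to\infty}f(x_t)=f^*,\qquad \lim_{t\to\infty}g(x_t)=g^*.\tag{4}$$
The main theorem of Giang-Tran, Ho-Nguyen, Kılınç-Karzan and Shen [10, Theorem 1] says that (3) implies (4) for all sequences in $X$ if and only if $d^*=f^*$.

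Two questions remain. When $d^*<f^*$, the theorem produces one bad sequence, and does not say whether a given algorithm fails or whether another could succeed. When $d^*=f^*$, it gives no rate.

**Contributions.** We address both questions with a proximally regularized dual function $q_s(\lambda)$, evaluated along a *scale* $(\lambda_t,s_t)$. Here $1/\lambda_t$ is the inner accuracy at time $t$, and $\sqrt{s_t}$ is the distance the algorithm can explore.

- Theorem 1 characterizes convergence at every scale, and its case $s_t\equiv\infty$ gives [10, Theorem 1]. It also turns the statement about all sequences into an exact criterion for each single trajectory of iterative regularization, and for the existence of any successful method in an inexact-data model.
- Theorem 2 bounds the last-iterate error above and below by the regularized gap, on every problem.
- Corollary 1 characterizes strong duality, and the existence of a multiplier, through the trajectories of one method. The second part addresses a question about dual solvability raised in the conclusion of [10].
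- Section 3 gives sharp, checkable conditions that allow $d^*<f^*$. For instance, on the counterexample of [10], projected gradient with regularization parameter $t^{-\alpha}$, $0<\alpha<1$, satisfies (4) exactly when $\alpha>1/3$.

**Related work.** The link between a zero duality gap and lower semicontinuity of the value function is classical [12], and further criteria appear in [5, 8]. Friedlander and Tseng [9] relate dual solvability to exact regularization. Song, Shi and Jiang [15] obtain worst-case sharp bounds for a fixed regularization parameter under Hölderian error bounds.

Iterative regularization goes back to Cabot [7] and Solodov [14], and rates are given in [6, 11, 13]. The two-sided guarantees in these works rest on bounded solution sets, global error bounds, or summability conditions of Attouch–Czarnecki type [1]. These hypotheses are sufficient rather than necessary, and they exclude a duality gap. We use the same kind of energy estimate as [6, 11, 13], but we also test it at super-optimal points, which is what gives necessity.

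Closest in spirit is the work of Tsuchiya, Lourenço, Muramatsu and Okuno [18]. They regularize both sides of a singular semidefinite program and show that the perturbed values, and those of infeasible interior-point methods, converge to numbers within the gap. Zhang, Chen, Xu and Zhang [19] rule out uniform two-sided complexity bounds for zero-respecting first-order methods, whereas our statements concern each fixed problem. For inexact data we borrow two standard devices from the theory of ill-posed problems [16]: a residual-type method, and a comparison of two problems that share their data.

**Notation and basic assumption.** We write $[a]_+=\max\{a,0\}$, $F=f-f^*$ and $G=g-g^*\ge0$. The notation $a_t\asymp b_t$ means that the ratio stays between two positive constants. We set $1/\infty=0$.

**Assumption 1.** $X$ is a convex subset of a real Hilbert space $\mathcal H$, the functions $f,g:X\to\mathbb R$ are convex, and $f$ has a continuous affine minorant. The solution set $X^*$ of (1) is nonempty, and we fix $x^*\in X^*$. ∎

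The minorant exists automatically in finite dimensions, so this includes the setting of [10].

## 2 Super-optimality and regularized Lagrange duality

A duality gap means that some almost feasible points are super-optimal by a fixed amount. These points may lie too far away for an algorithm to reach them in time.

**Example 1** ([10, Example 1]). Let $X=[1,\infty)\times[0,1]$ and
$$f(u,v)=v^2-2v+[100-u]_+^2,\qquad g(u,v)=v^2/u.$$
Then $f^*=g^*=0$ and $d^*=-1$. A point with $f\le-1/2$ and $g\le1/\lambda$ has $v\ge1/4$, and hence $u\ge\lambda/16$. So at inner accuracy $1/\lambda$, the gap becomes visible only at distance of order $\lambda$. ∎

To account for distance, define for $\lambda>0$ and $s\in(0,\infty]$
$$q_s(\lambda):=\inf_{x\in X}\Big\{f(x)+\lambda G(x)+\frac{\|x-x^*\|^2}{2s}\Big\},\qquad \delta(\lambda,s):=f^*-q_s(\lambda)\ge0.\tag{5}$$
The *regularized gap* $\delta$ is nonincreasing in $\lambda$ and nondecreasing in $s$. As $s\to\infty$, it increases to $\delta(\lambda,\infty)=f^*-q(\lambda)$.

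**Definition 1.** A *scale* is a pair of nondecreasing sequences $\lambda_t\in(0,\infty)$ and $s_t\in(0,\infty]$, both tending to $\infty$. It is *finite* if every $s_t$ is finite. *Strong duality holds at the scale* if $q_{s_t}(c\lambda_t)\to f^*$ for every $c>0$. A sequence $\{x_t\}\subset X$ *lives at the scale* if $\lambda_tG(x_t)$ and $\|x_t\|^2/s_t$ are bounded. ∎

Lemma 1 below shows that replacing the centre $x^*$ in (5) by any other point does not change this notion.

We consider two classes of algorithms. The first takes one step on $g+\sigma_tf$ at time $t$.

**Definition 2.** A *schedule* consists of weights $a_t>0$ and nonincreasing parameters $\sigma_t>0$, with $\sigma_t\to0$ and $\sum_ta_t\sigma_t=\infty$. Its scale is given by
$$A_t:=\sum_{k=1}^ta_k,\qquad s_t:=\sum_{k=1}^ta_k\sigma_k,\qquad\lambda_t:=A_t/s_t.\tag{6}$$
Let $h_t=g+\sigma_tf$. A sequence $\{x_t\}_{t\ge0}\subset X$ is a *trajectory* of the schedule if there are $y_t\in\mathcal H$ with $y_0=x_0$ such that, for all $t\ge1$ and $z\in X$, we have $x_t\in[x_{t-1},y_t]$ and
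$$A_th_t(x_t)+\tfrac12\|y_t-z\|^2\le A_{t-1}h_t(x_{t-1})+a_th_t(z)+\tfrac12\|y_{t-1}-z\|^2.\tag{7}$$
The schedule is *balanced* if $s_t=O(A_t\sigma_t)$. It is *regular* if there is $K\ge1$ such that every large $t$ admits $\tau\le t$ with $\lambda_\tau\le\lambda_t/2$ and $s_t\le Ks_\tau$. ∎

Formula (6) does define a scale, because $1/\lambda_t$ is a running average of the $\sigma_k$. A *power schedule* has $a_t\asymp t^{p-1}$ and $\sigma_t\asymp t^{-\alpha}$ with $0<\alpha<p$. It satisfies $s_t\asymp t^{p-\alpha}$ and $\lambda_t\asymp t^\alpha$. It is therefore balanced, and it is regular with $\tau=\lceil\epsilon t\rceil$ for a small fixed $\epsilon$.

Inequality (7) is the standard one-step estimate of first-order methods [2, 3, 17], and we recall why. Let $X$ be closed and $h_t=\varphi_t+\chi_t$, where both terms are convex and lower semicontinuous and $\nabla\varphi_t$ is $L$-Lipschitz on $X$. Obtain $\ell_t\le h_t$ by linearizing $\varphi_t$ at a point $\hat x_t\in X$. Let $y_t$ minimize $a_t\ell_t+\frac12\|\cdot-y_{t-1}\|^2$ over $X$. Strong convexity gives
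$$a_t\ell_t(y_t)+\tfrac12\|y_t-y_{t-1}\|^2+\tfrac12\|y_t-z\|^2\le a_th_t(z)+\tfrac12\|y_{t-1}-z\|^2.\tag{8}$$

- *Proximal gradient* takes $\hat x_t=x_{t-1}$, $x_t=y_t$ and $La_t\le1$. It includes projected gradient ($\chi_t=0$) and proximal point ($\varphi_t=0$). The first two terms of (8) sum to at least $a_th_t(x_t)$. Taking $z=x_{t-1}$ shows that $h_t(x_t)\le h_t(x_{t-1})$, and (7) follows. Constant steps give $p=1$.
- *Accelerated proximal gradient* takes $La_t^2\le A_t$, $\theta_t=a_t/A_t$, $\hat x_t=(1-\theta_t)x_{t-1}+\theta_ty_{t-1}$ and $x_t=(1-\theta_t)x_{t-1}+\theta_ty_t$. Smoothness and convexity give $A_th_t(x_t)\le A_{t-1}h_t(x_{t-1})+a_t\ell_t(y_t)+\frac12\|y_t-y_{t-1}\|^2$, and (7) follows from (8). The choice $a_t=t/(2L)$ gives $p=2$.

The second class places no limit on computation, but sees $g$ only approximately.

**Definition 3.** Fix $X$, $f$ and a finite scale, and let $e_t(x)=(1+\|x\|^2/s_t)/\lambda_t$. *Data* for a convex function $\tilde g:X\to\mathbb R$ are convex functions $g_t$ with $|g_t-\tilde g|\le e_t$ on $X$. A *method* is any sequence of maps $(g_1,\dots,g_t)\mapsto x_t\in X$. It is *certified* if there is $C>0$ such that
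$$f(x_t)\le f(\tilde x)+C(1+\|\tilde x\|^2)/s_t\qquad\text{for all }t$$
whenever it receives data for some $\tilde g$, and $\tilde x$ solves (1) with $\tilde g$ in place of $g$. ∎

Certification is a one-sided guarantee of the usual form. Subject to it, a method may be tailored to the particular $g$ under study.

We can now state the main result.

**Theorem 1.** *For every scale, the following are equivalent.*

- **(a)** *Strong duality holds at the scale.*
- **(b)** *Every sequence that lives at the scale and satisfies (3) also satisfies (4).*

*If the scale is finite, they are also equivalent to the following.*

- **(c)** *Some certified method satisfies (4) for all data for $g$.*

*One method, independent of $g$, works in (c) whenever (a) holds.*

*Suppose that the scale comes from a balanced regular schedule, and let $\{x_t\}$ be any one trajectory of it. Then (a)–(c) are also equivalent to each of the following.*

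- **(d)** *The trajectory $\{x_t\}$ satisfies (4).*
- **(e)** $q_{s_t}(\lambda_t)\to f^*$.

For $s_t\equiv\infty$, statement (a) reads $d^*=f^*$, whatever the $\lambda_t$. Every sequence satisfying (3) lives at such a scale, with $1/\lambda_t=1/t+\sup_{k\ge t}G(x_k)$. Thus (a)⇔(b) contains [10, Theorem 1]. The equivalence (d)⇔(e) has the following quantitative form.

**Theorem 2.** *Let $\{x_t\}$ be a trajectory of any schedule, and let $\beta\in[0,1)$. Define, with values in $[0,\infty]$,*
$$N:=\limsup_{t\to\infty}s_t^\beta\,[f^*-f(x_t)]_+,\qquad\Delta(c):=\limsup_{t\to\infty}s_t^\beta\,\delta(c\lambda_t,s_t).$$
*Then for $0<c<(1-\beta)/2$,*
$$\frac{1-\beta}{2}\,\Delta(1)\le N\le\frac{1-\beta}{c(1-\beta-2c)}\,\Delta(c).\tag{9}$$
*If the schedule is balanced and regular, there is a constant $C$, depending only on $\beta$ and the schedule, such that*
$$\frac{1-\beta}{2}\,\Delta(1)\le\limsup_{t\to\infty}s_t^\beta\,|f(x_t)-f^*|\le C\,\Delta(1).$$
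*In that case $|f(x_t)-f^*|$ is $O(s_t^{-\beta})$, respectively $o(s_t^{-\beta})$, if and only if $\delta(\lambda_t,s_t)$ is.*

The proofs rely on three lemmas. The first two come from contracting points towards $x^*$.

**Lemma 1.** *For $K\ge1$ we have $\delta(\lambda,Ks)\le K\delta(\lambda,s)$. Consequently, for $x\in X$ and $c\in(0,1]$,*
$$-F(x)\le\frac{\delta(c\lambda,s)}{c}+c\Big(\lambda G(x)+\frac{\|x-x^*\|^2}{2s}\Big).\tag{10}$$
*If $\bar\delta$ is defined as in (5) with centre $\bar x\in\mathcal H$, and $D=\|\bar x-x^*\|$, then*
$$\tfrac12\delta(\lambda,s)-D^2/s\le\bar\delta(\lambda,s)\le2\delta(\lambda,s)+D^2/s.$$

*Proof of Lemma 1.* Given $x\in X$, test (5) at $x^*+(x-x^*)/K$. Convexity and $F(x^*)=G(x^*)=0$ give
$$\delta(\lambda,s)\ge\frac1K\Big(-F(x)-\lambda G(x)-\frac{\|x-x^*\|^2}{2Ks}\Big).$$
Taking the supremum over $x$ proves the first claim. Taking $K=1/c$ and replacing $\lambda$ by $c\lambda$ proves (10). The last claim follows from the first with $K=2$, using $\|x-\bar x\|^2\le2\|x-x^*\|^2+2D^2$ and the same inequality with $\bar x$ and $x^*$ exchanged. ∎

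**Lemma 2.** *If strong duality fails at a scale, there are $c,\eta>0$, an infinite set $\mathcal T\subset\mathbb N$, and points $z_t\in X$ for $t\in\mathcal T$, such that*
$$F(z_t)\le-\eta,\qquad c\lambda_tG(z_t)\le\eta,\qquad\|z_t-x^*\|^2/(2s_t)\le\eta.$$

*Proof of Lemma 2.* Choose $c,\eta,\mathcal T$ with $\delta(c\lambda_t,s_t)>\eta$ on $\mathcal T$. For $t\in\mathcal T$, pick $x\in X$ with
$$m:=-F(x)>\eta+c\lambda_tG(x)+\|x-x^*\|^2/(2s_t).$$
Since $\eta/m<1$, convexity shows that $z_t=x^*+(\eta/m)(x-x^*)$ has the three properties. ∎

For a trajectory, put $D=\|x_0-x^*\|$ and $n_k=[-F(x_k)]_+$. Define nonnegative weights by $w_{t,k}=A_k(\sigma_k-\sigma_{k+1})$ for $k<t$ and $w_{t,t}=A_t\sigma_t$. Let
$$P_t=\sum_{k=1}^tw_{t,k}n_k,\qquad U_t=\tfrac12D^2+\max_{1\le j\le t}P_j.$$

**Lemma 3.** *Every trajectory satisfies the following.*

1. *Each of $A_tG(x_t)$, $A_t\sigma_t|F(x_t)|$ and $\frac12\|x_t-x^*\|^2$ is at most $U_t$.*
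2. $s_t\,\delta(\lambda_t,s_t)\le2P_t+2D^2$.
3. *If $b_k\ge0$ is nonincreasing, then $\sum_{k\le t}w_{t,k}b_k\le\sum_{k\le t}a_k\sigma_kb_k$. In particular, $\sum_{k\le t}w_{t,k}s_k^{-\beta}\le s_t^{1-\beta}/(1-\beta)$ for $\beta\in[0,1)$.*

*Proof of Lemma 3.* Since $A_t=A_{t-1}+a_t$, inequality (7) remains true with $G+\sigma_tF$ in place of $h_t$. Summing it gives, for all $z\in X$,
$$A_tG(x_t)+\sum_{k=1}^tw_{t,k}F(x_k)+\tfrac12\|y_t-z\|^2\le A_tG(z)+s_tF(z)+\tfrac12\|x_0-z\|^2.\tag{11}$$
Take $z=x^*$ and add $P_t$ to both sides:
$$A_tG(x_t)+\sum_{k=1}^tw_{t,k}[F(x_k)]_++\tfrac12\|y_t-x^*\|^2\le U_t.$$
Part 1 follows, because also $A_t\sigma_tn_t\le P_t$ and $x_t\in\operatorname{conv}\{y_0,\dots,y_t\}$.

The left side of (11) is at least $-P_t$. By Lemma 1 with $\bar x=x_0$, the infimum of the right side over $z$ is at most $-s_t\delta(\lambda_t,s_t)/2+D^2$. This proves part 2.

By induction, $\sum_{i\le k}w_{t,i}=s_k-A_k\sigma_{k+1}\le s_k$ for $k<t$, and the full sum equals $s_t$. Summation by parts gives the first claim of part 3. The second follows from $\sum_{k\le t}(s_k-s_{k-1})s_k^{-\beta}\le\int_0^{s_t}u^{-\beta}\,du$. ∎

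*Proof of Theorem 2.* Let $\mu_t=s_t^{\beta-1}U_t$. We first show that
$$\limsup_{t\to\infty}\mu_t\le N/(1-\beta).\tag{12}$$
We may assume $N<\infty$. Take $N'>N$ and $k_0$ such that $n_k\le N's_k^{-\beta}$ for $k\ge k_0$. By Lemma 3(3), for all $j\le t$,
$$P_j\le\sum_{k<k_0}A_k\sigma_kn_k+\frac{N's_t^{1-\beta}}{1-\beta}.$$
Since $s_t\to\infty$, this proves (12). Lemma 3(2) and (12) give the lower bound in (9).

For the upper bound, assume $\Delta(c)<\infty$. By (10), Lemma 3(1) and $A_t=\lambda_ts_t$,
$$s_t^\beta n_t\le s_t^\beta\delta(c\lambda_t,s_t)/c+2c\mu_t.\tag{13}$$
Hence there is $B\ge0$ with $s_k^\beta n_k\le B+2c\mu_k$ for all $k$. Let $\bar\mu_t=\max_{k\le t}\mu_k$. Lemma 3(3) gives
$$\bar\mu_t\le\frac{D^2}{2s_1^{1-\beta}}+\frac{B+2c\bar\mu_t}{1-\beta}.$$
As $2c<1-\beta$, the sequence $\bar\mu_t$ is bounded, and so $N<\infty$. Now (12) and (13) give $N\le\Delta(c)/c+2cN/(1-\beta)$, which rearranges to the upper bound in (9).

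Suppose that the schedule is regular. Given any $c>0$, choose $m\in\mathbb N$ with $2^{-m}\le c$. Applying regularity $m$ times gives, for large $t$, an index $\tau\le t$ with $\lambda_\tau\le c\lambda_t$ and $s_t\le K^ms_\tau$. These indices tend to infinity with $t$. By Lemma 1, $\delta(c\lambda_t,s_t)\le K^m\delta(\lambda_\tau,s_\tau)$, and therefore
$$\Delta(c)\le K^{2m}\Delta(1).\tag{14}$$
Finally, Lemma 3(1) gives
$$s_t^\beta|F(x_t)|\le\frac{s_t}{A_t\sigma_t}\,\mu_t.\tag{15}$$
For a balanced regular schedule, combine (15), (12), (9) and (14) with $c=(1-\beta)/4$. ∎

*Proof of Theorem 1.* **(a)⇒(b).** A sequence living at the scale has $\lambda_tG(x_t)+\|x_t-x^*\|^2/(2s_t)\le B$ for some $B$. By (10), $\limsup_t(-F(x_t))\le cB$ for every $c\in(0,1]$. Together with (3), this gives (4).

**(b)⇒(a).** If (a) fails, take the points $z_t$ of Lemma 2 and put $z_t=x^*$ for $t\notin\mathcal T$. This sequence lives at the scale and satisfies (3), but not (4).

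**(a)⇒(c).** Let
$$Y_t=\{x\in X:\ g_t(x)-e_t(x)\le\inf_X(g_t+e_t)\}.$$
The method returns a point $x_t\in Y_t$ that minimizes $f+\|\cdot\|^2/(2s_t)$ over $Y_t$ to within $1/(2s_t)$. This function is bounded below by Assumption 1. If $Y_t$ is empty, the output is arbitrary.

If the data are for $\tilde g$, then $g_t-e_t\le\tilde g\le g_t+e_t$, so $Y_t$ contains every minimizer $\tilde x$ of $\tilde g$. Hence
$$f(x_t)+\frac{\|x_t\|^2}{2s_t}\le f(\tilde x)+\frac{1+\|\tilde x\|^2}{2s_t},$$
and the method is certified.

Now let the data be for $g$, and put $m_t=\|x_t\|^2/s_t$. The last display gives $m_t/2\le-F(x_t)+o(1)$. Membership in $Y_t$ gives $G(x_t)\le2e_t(x_t)+2e_t(x^*)$, that is,
$$\lambda_tG(x_t)\le4+2m_t+o(1).$$
Also $\|x_t-x^*\|^2/(2s_t)\le m_t+o(1)$. Using (a) and (10) with $c=1/12$, we obtain $m_t/2\le(4+3m_t)/12+o(1)$. So $m_t$ is bounded. Thus $\{x_t\}$ lives at the scale and satisfies (3), and (b) yields (4).

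**(c)⇒(a).** Suppose that (a) fails, and take $c,\eta,\mathcal T,z_t$ from Lemma 2. Run any certified method, with constant $C$, on
$$g_k=\max\{g,\ g^*+1/(2\lambda_k)\},$$
which are data for $g$. Fix $\theta=\min\{1,\,c/(2\eta),\,1/(8C)\}$.

For $t\in\mathcal T$, let $\tilde x=x^*+\theta(z_t-x^*)$. Then $G(\tilde x)\le1/(2\lambda_t)$, so $\tilde x$ minimizes $g_t$. It is therefore the unique minimizer of $\tilde g=g_t+\epsilon\|\cdot-\tilde x\|^2$ for any $\epsilon>0$, and it solves the bilevel problem with inner objective $\tilde g$. If $\epsilon$ is small enough, then for all $k\le t$ and $x\in X$,
$$|g_k(x)-\tilde g(x)|\le\frac1{2\lambda_k}+2\epsilon\|\tilde x\|^2+2\epsilon\|x\|^2\le e_k(x).$$
So $g_1,\dots,g_t,\tilde g,\tilde g,\dots$ are data for $\tilde g$, and they produce the same output $x_t$. We have $F(\tilde x)\le-\theta\eta$ and $\|\tilde x\|^2\le2\|x^*\|^2+4\theta^2\eta s_t$. Certification therefore gives
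$$F(x_t)\le-\theta\eta+4C\theta^2\eta+\frac{C(1+2\|x^*\|^2)}{s_t}\le-\frac{\theta\eta}{2}+o(1)\qquad(t\in\mathcal T).$$
Hence (4) fails for this method.

**(d)⇒(e)⇒(a)⇒(d).** Take $\beta=0$ in Theorem 2 and its proof. The first implication is the lower bound in (9), and the second is (14). If (a) holds, then $N=0$ by (9), and $\mu_t\to0$ by (12). Thus $F(x_t)\to0$ by (15), and $G(x_t)\le\mu_t/\lambda_t\to0$ by Lemma 3(1). ∎

The implication (a)⇒(d) did not use regularity. By varying the schedule, we can therefore recover both classical duality properties from a single method.

**Corollary 1.** *Fix weights $a_t$ with $A_t\to\infty$. For each balanced schedule with these weights and $\sigma_1\le1$, fix one trajectory.*

1. *$d^*=f^*$ if and only if all these trajectories satisfy (4).*
2. *$q(\lambda)=f^*$ for some $\lambda\ge0$ if and only if all these trajectories satisfy $[f^*-f(x_t)]_+=O(1/A_t)$.*

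*Proof of Corollary 1.* If $d^*=f^*$, strong duality holds at every scale, and (4) follows.

If $q(\lambda)=f^*$, then $n_k\le\lambda G(x_k)\le\lambda U_k/A_k$. Choose $k_0$ with $\lambda\sigma_{k_0}\le1/2$. Since $\sum_{k=k_0}^jw_{j,k}/A_k=\sigma_{k_0}$ for $j\ge k_0$, we get $U_t\le B+U_t/2$ for a constant $B$. Hence $n_t=O(1/A_t)$.

For both converses, we may assume that $\eta_j:=\frac12\min\{1,f^*-q(j)\}$ is positive for every integer $j\ge1$. Put $\sigma_t=1/j$ for $T_{j-1}<t\le T_j$, where $T_0=0$ and the $T_j$ are chosen in turn. If block $j$ continued forever, we would have $s_t\to\infty$ and $s_t/A_t\to1/j$. So we can choose $T_j$ such that, at $t=T_j$,
$$s_t\le2A_t/j,\qquad\delta(j,s_t)\ge\eta_j,\qquad s_t\eta_j\ge j.$$
This defines a schedule. It is balanced, since $s_t\le4A_t\sigma_t$ for all $t$. Because $\lambda_{T_j}\le j$, we have $\delta(\lambda_{T_j},s_{T_j})\ge\eta_j$.

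If $d^*<f^*$, the $\eta_j$ are bounded away from zero, and (9) shows that (4) fails. In any case, Lemma 3(2) gives $P_{T_j}\to\infty$, whereas a bound $n_k\le C/A_k$ would give $P_t\le C\sigma_1$ for all $t$. ∎

## 3 Conditions for strong duality at a scale and convergence

We now give two conditions under which Theorem 1 applies at explicit scales.

**Condition 1.** There are $\kappa>0$ and $r>1$ such that $f^*-f(x)\le\kappa\,(g(x)-g^*)^{1/r}$ for all $x\in X$ with $\|x-x^*\|\le1$. ∎

**Condition 2.** $X\subset\mathbb R^n$ is closed and semialgebraic, and $f,g$ are lower semicontinuous and semialgebraic. ∎

Condition 1 concerns a neighbourhood of a single solution, and by contraction towards $x^*$ the radius is immaterial. It holds if, near $x^*$, the function $f$ is Lipschitz and $\operatorname{Dist}(x,X_g)^r\le C\,G(x)$. Unlike the two conditions in [10], neither of ours implies $d^*=f^*$. Indeed, Example 1 satisfies both, since $-F\le2v\le2\sqrt{101\,G}$ on the unit ball around $x^*=(100,0)$.

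**Proposition 1.** *Under Condition 1, strong duality holds at every scale with $s_t=o(\lambda_t^{2/(r-1)})$. Moreover:*

1. *Every trajectory of a power schedule with $\alpha>p\frac{r-1}{r+1}$ satisfies (4). If also $\alpha<p\frac{r-1}{r}$, then $|f(x_t)-f^*|=O(t^{-\gamma})$, where $\gamma=\alpha\frac{r+1}{r-1}-p$.*
2. *For any schedule with $\sum_ta_t\sigma_tA_t^{-1/r}<\infty$, every trajectory is bounded, with $G(x_t)=O(1/A_t)$ and $|F(x_t)|=O(1/(A_t\sigma_t))$.*

For power schedules, part 2 covers $\alpha>p(r-1)/r$. This is the range treated in [6] under a global error bound with $r\in(1,2]$, where little-$o$ rates and weak convergence are obtained.

*Proof of Proposition 1.* Let $x\in X$ and $R=\max\{1,\|x-x^*\|\}$. Applying Condition 1 at $x^*+(x-x^*)/R$ and using convexity gives
$$-F(x)\le\kappa R^{1-1/r}G(x)^{1/r}.\tag{16}$$
With $\psi=(\kappa^r/\lambda)^{1/(r-1)}$, the right side equals $(\lambda G(x))^{1/r}(R\psi)^{1-1/r}$, which is at most $\lambda G(x)+R\psi$. Since $R\le1+\|x-x^*\|$, we obtain
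$$\delta(\lambda,s)\le\psi+s\psi^2/2.$$
This proves the first claim.

For a power schedule, the bound reads $\delta(\lambda_t,s_t)=O(t^{-\alpha/(r-1)}+t^{-\gamma})$. Here $\gamma>0$ exactly when $\alpha>p(r-1)/(r+1)$, and then Theorem 1 gives (4). If also $\alpha<p(r-1)/r$, then $\gamma<\alpha/(r-1)$ and $\gamma<p-\alpha$. Theorem 2 with $\beta=\gamma/(p-\alpha)$ completes part 1.

For part 2, (16) and Lemma 3(1) give $n_k\le\kappa(1+2U_k)^\nu A_k^{-1/r}$, where $\nu=(r+1)/(2r)<1$. By Lemma 3(3),
$$U_t\le\tfrac12D^2+\kappa(1+2U_t)^\nu\sum_{k\ge1}a_k\sigma_kA_k^{-1/r}.$$
So $U_t$ is bounded, and Lemma 3(1) gives the claims. ∎

We can now settle Example 1. Testing (5) at $(100+\epsilon\lambda,\epsilon/2)$ with $\epsilon\in(0,1]$ gives
$$\delta(\lambda,s)\ge\frac\epsilon2-\frac{\epsilon^2(\lambda^2+1)}{2s}.$$
If $\lambda_t^2/s_t$ is bounded along a subsequence, a small fixed $\epsilon$ keeps this bound away from zero there. With Proposition 1 for $r=2$, strong duality therefore holds at a scale if and only if $s_t=o(\lambda_t^2)$. Both objectives have Lipschitz gradients on $X$. So for power schedules and from every starting point, projected gradient ($p=1$) satisfies (4) exactly when $\alpha>1/3$, and its accelerated version ($p=2$) exactly when $\alpha>2/3$.

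The next example shows that the threshold and rate in Proposition 1(1) are sharp for every $r$. It also shows that no scale serves all smooth problems.

**Example 2.** Let $\phi:[0,1]\to[0,\infty)$ be convex and vanish exactly at $0$. Define
$$X=\{(u,v):u\ge1,\ 0\le v\le u\},\qquad f(u,v)=-v,\qquad g(u,v)=u\,\phi(v/u).$$
Then $f^*=g^*=0$, and we take $x^*=(1,0)$. Suppose that $s<\infty$, and that $\xi\in(0,1]$ satisfies $\lambda\phi(\xi)\le\xi/2$ and $s\xi\ge4$. Testing (5) at $(R,R\xi)$ with $R=s\xi/4$ gives
$$\delta(\lambda,s)\ge R\xi/2-R^2/s=s\xi^2/16.\tag{17}$$

First let $\phi(\xi)=\xi^r$. Condition 1 holds, because $g\ge v^r/2^{r-1}$ when $u\le2$. Take $\xi=(2\lambda_t)^{-1/(r-1)}$ in (17). It follows that strong duality holds at a finite scale only if $s_t=o(\lambda_t^{2/(r-1)})$. Hence every trajectory of a power schedule with $\alpha\le p(r-1)/(r+1)$ violates (4). For $p(r-1)/(r+1)<\alpha<p(r-1)/r$, inequality (17) bounds $\delta(\lambda_t,s_t)$ below by a positive multiple of $t^{-\gamma}$ for large $t$. By Theorem 2, no trajectory then has error $o(t^{-\gamma})$.

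Next fix any finite scale. Choose $t_1<t_2<\cdots$ such that $\lambda_{t_j}\ge1$ and the numbers $\xi_j=s_{t_j}^{-1/2}\le1/4$ decrease strictly. Let
$$\phi(\xi)=\sum_{j\ge1}2^{-j}\lambda_{t_j}^{-1}[\xi-\xi_j]_+^2.$$
Then $\phi'$ is Lipschitz, so $\nabla g$ is Lipschitz on $X$. Also $\lambda_{t_j}\phi(\xi_j)\le\xi_j^2\le\xi_j/2$, and (17) gives $\delta(\lambda_{t_j},s_{t_j})\ge1/16$. By Theorems 1 and 2, every certified method fails on this problem for some data, and every trajectory with this scale violates (4). ∎

Under Condition 2 this obstruction disappears, and the iterates also approach the solution set.

**Proposition 2.** *Condition 2 implies Condition 1. Let $p\ge1$, $a_t\asymp t^{p-1}$ and $\sigma_t=(t+2)^{-p}\log(t+2)$. On every problem satisfying Condition 2, whatever its duality gap, every trajectory of this schedule satisfies*
$$|f(x_t)-f^*|=O(1/\log t),\qquad g(x_t)-g^*=O(t^{-p}),\qquad\operatorname{Dist}(x_t,X^*)\to0.$$

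*Proof of Proposition 2.* For $\epsilon\ge0$, let
$$\omega(\epsilon)=\max\{-F(x):x\in X,\ \|x-x^*\|\le1,\ G(x)\le\epsilon\}.$$
By compactness and lower semicontinuity, $\omega$ is bounded and $\omega(\epsilon)\to\omega(0)=0$ as $\epsilon\downarrow0$. It is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to $0$ as $\epsilon\downarrow0$ is $O(\epsilon^{1/r})$ for some $r>1$. This is the one-variable Łojasiewicz inequality [4, Section 2.6]. Since $\omega$ is bounded, there is $\kappa$ with $\omega(\epsilon)\le\kappa\epsilon^{1/r}$ for all $\epsilon\ge0$, which gives Condition 1.

The stated schedule has $A_t\sigma_t\asymp\log(t+2)$, and $\sum_ta_t\sigma_tA_t^{-1/r}<\infty$ for every $r>1$. Proposition 1(2) gives the two rates and boundedness of $\{x_t\}$. By lower semicontinuity every cluster point lies in $X^*$, so $\operatorname{Dist}(x_t,X^*)\to0$. ∎

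## 4 Conclusion

The equivalence in [10] between strong duality and convergence of function values is the infinite-radius case of Theorem 1. At a finite scale, the regularized gap decides whether any certified method can converge. For balanced regular schedules, it also decides whether each trajectory of iterative regularization converges, and Theorem 2 gives matching rates. The criterion can hold despite a duality gap, as Propositions 1 and 2 show for locally Hölderian and semialgebraic problems.

Two limits of our results suggest further work. Theorem 2 covers only rates $s_t^{-\beta}$ with $\beta<1$, where the starting point has no effect. The lower bound for arbitrary methods uses inexact data, and we do not know the corresponding threshold for arbitrary methods with an exact first-order oracle.
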